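# Dimension-free evaluation complexity of linearly constrained nonconvex optimization with bounded level sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Grapiglia proved that a quadratic penalty method with a $p$-order inner solver ($p\ge2$) finds an $\epsilon$-approximate KKT point in $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations, for problems with linear equality constraints, compact level sets and a Lipschitz $p$th derivative. The standard lower bound of this order uses functions whose level sets grow without limit as $\epsilon\to0$. Confined to a fixed ball, that construction gives only $\Omega(\epsilon^{-2/p})$. This paper closes the gap. Suppose that the starting point is feasible, the initial gap is at most $\Delta$, the $p$th derivative is $L$-Lipschitz and the initial level set has radius at most $R$. For small $\epsilon$, the worst-case complexity over all dimensions is shown to be
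$$\Theta\left(\min\{\Delta,LR^{p+1}\}\,L^{1/p}\epsilon^{-(p+1)/p}\right).$$
The lower bound holds for randomized methods with access to all derivatives, in a dimension polynomial in $1/\epsilon$. It follows from a reduction that folds a function on a large region into a fixed ball without creating spurious approximate critical points. The same reduction gives a lower bound of $\Omega(\epsilon^{-(p+1)/p})$ on high-dimensional unit spheres and unit balls.

**KEYWORDS** Nonconvex optimization; quadratic penalty method; lower complexity bounds; high-order methods; bounded level sets

**AMS SUBJECT CLASSIFICATIONS** 90C30; 90C60; 65Y20

## 1. Introduction

### 1.1. *Motivation and contributions*

The quadratic penalty method minimizes a function $f$ subject to $Ax=b$ by applying an unconstrained solver to $f(x)+\frac\sigma2\|Ax-b\|^2$. For $p\geq2$, the penalty term leaves the Lipschitz constant of the $p$th derivative unchanged. Grapiglia [8, Theorem 4.6] used this fact to bound the number of evaluations by $\mathcal O(\epsilon^{-(p+1)/p})$.

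The analysis in [8] assumes that $f$ has compact level sets. Its first-order bound treats the radius $D_0$ of a level set as a constant of the problem, but its high-order bound makes no use of that radius. This raises the following question:

*Can the exponent $(p+1)/p$ be reduced if the constant in the bound may depend on the radius of the level sets, but not on the dimension?*

There is a reason to expect so. A slow run consists of about $\epsilon^{-(p+1)/p}$ steps of length $\epsilon^{1/p}$, and these steps need room. In the lower bound of Carmon, Duchi, Hinder and Sidford [5] they are mutually orthogonal, so the level set has radius at least of order $\epsilon^{-(p-1)/(2p)}$. Only $\mathcal O(\epsilon^{-2/p})$ such steps fit into a unit ball. For $p=2$, this leaves a gap between $\epsilon^{-1}$ and $\epsilon^{-3/2}$. As $p$ grows, the lower exponent tends to zero and the upper exponent tends to one.

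This paper answers the question in the negative. The results are the following:

(1) For linear equality constraints and $p\ge 2$, the dimension-free complexity is determined in terms of the initial gap, the Lipschitz constant, the radius and the accuracy, up to constants that depend only on $p$ (Theorem 4.2). In particular, the exponent in [8, Theorem 4.6] is optimal for every fixed radius, even among randomized methods.

(2) A lower bound of $\Omega(\epsilon^{-(p+1)/p})$ is proved for the constraint $\|x\|^2-1=0$, which is the one used in the experiments of [8], and for the unit ball (Theorem 4.3).

(3) Functions with Lipschitz derivatives of orders $1,\dots,p$ and a bounded initial gap are reduced to functions that equal $\frac12\|\cdot\|^2$ outside a fixed ball (Theorem 4.4). This reduction applies to solvers of any order up to $p$ that return a point no worse than the starting point, as the inner solvers in [8] must. It transfers the known $\Omega(\epsilon^{-7/4})$ bound for deterministic first-order methods to such solvers on bounded level sets.

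The hard problems in (1) and (2) have dimension polynomial in $1/\epsilon$. Some growth of the dimension is necessary (Remark 4.2). The $\mathcal O(\epsilon^{-4})$ bound of [8] for general nonlinear constraints is not studied here.

The proofs rest on one construction. A ball of radius about $1/\epsilon$ is wound into a fixed ball of higher dimension, with curvature and self-separation controlled by constants. A given function is placed on the floor of a narrow valley around the image. The main difficulty is to exclude critical points on the rim of the valley. The slope available along the rim is only of order $\epsilon$, while the other terms of the gradient are of order one. The embedding is chosen so that these terms never oppose that slope.

### 1.2. *Related literature*

For unconstrained problems, the bound $\mathcal O(\epsilon^{-(p+1)/p})$ is due to Nesterov and Polyak [14] for $p=2$ and to Birgin *et al.* [3] in general. For linear equality constraints, related bounds were obtained by Grapiglia and Yuan [9] and by Xie and Wright [19]. Goyens and Grapiglia [7] refined the analysis of [8] under a Polyak–Łojasiewicz condition on the constraints.

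Cartis, Gould and Toint [6] gave slow examples for specific methods, in which the iterates are unbounded. The closest earlier work is [5], whose lower bound covers all randomized methods. It already shows that the exponent $(p+1)/p$ is optimal among dimension-free bounds that ignore the radius. Section 6 of [5] also treats functions with a *global minimizer* near the starting point. That minimizer is hidden in a separate well, and the level set remains large. Zhou [20] recently obtained sharp bounds for deterministic first-order methods under higher-order smoothness.

Fixed dimension has been studied by Vavasis [17], Bubeck and Mikulincer [4], Hollender and Zampetakis [11], and recently in [21–24]. In particular, [22,23] consider boxes and second-order oracles. On a bounded domain of fixed dimension the optimal exponent is strictly smaller than $(p+1)/p$, so that regime differs from ours.

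Several ingredients are borrowed. The chain function is that of [5] with modified scalar components, and its random rotation follows [5,18]. Our embedding uses Fourier features [15] to obtain a smooth, finite-dimensional version of the embedding of truncated Euclidean distances into a sphere [13]. Tubes whose surroundings lead back to the start appear in [10,12], and Rubinstein [16] used error-correcting codes to keep such tubes separated in the Euclidean norm. To our knowledge, the folding theorem of Section 3 and the resulting lower bounds are new.

### 1.3. *Contents*

Section 2 defines the problem and constructs the embedding. Section 3 proves the folding theorem, and Section 4 derives the complexity bounds. The chain function is described in Appendix 1.

### 1.4. *Notation*

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms of multilinear maps. An integer $p\ge1$ is fixed throughout. The letter $K$ denotes a constant that depends only on $p$ and may change from line to line. For a function $u$ of class $C^p$, we write
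$$|u|_p=\max\{\sup|u|,\ \mathrm{Lip}(u),\ \mathrm{Lip}(Du),\dots,\mathrm{Lip}(D^pu)\}.$$
We also set $\ell(y)=\sqrt{1+\|y\|^2}$. On a line parametrized by arc length, $\ell$ has the form $\sqrt{b^2+(t-t_0)^2}$ with $b\ge1$. Hence each derivative of $\ell$ of positive order is bounded independently of the dimension.

## 2. Problem definition and auxiliary results

Our main problem is
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax-b=0, \tag{1}$$
under the following assumptions:

**A1.** A point $x_0$ with $Ax_0=b$ is given.

**A2.** All level sets of $f$ are compact, and $f(x_0)-\inf f\le\Delta$.

**A3.** The function $f$ is of class $C^p$, and $D^pf$ is $L$-Lipschitz continuous.

**A4.** If $f(x)\le f(x_0)$, then $\|x-x_0\|\le R$.

As in [8], $x$ is an *$\epsilon$-approximate KKT point* for constraints $c(x)=0$ if
$$\|c(x)\|\le\epsilon\quad\text{and}\quad\|\nabla f(x)-Dc(x)^T\lambda\|\le\epsilon\quad\text{for some }\lambda.$$
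For a scalar inequality $c(x)\ge0$, the first condition becomes $c(x)\ge-\epsilon$. One then also requires $\lambda\ge0$, with $\lambda=0$ if $c(x)>0$.

A *method* generates points $x_1,x_2,\dots$. Each point is a measurable function of a random seed and of the values and all available derivatives of $f$ at the earlier points. The constraints, $x_0$, $\epsilon$ and the constants in A2–A4 are known to the method. Its output is counted as one of its points.

The first lemma selects the frequencies used in the embedding.

**Lemma 2.1:** *For every $S\ge2$ there exist $M=\mathcal O(\log S)$ numbers $t_1,\dots,t_M\in[1,2]$ such that*
$$\frac1M\sum_{j=1}^M|e^{\mathrm it_js}-1|^2\ge\frac1{10}\min\{1,s^2\}\quad\text{whenever }|s|\le S. \tag{2}$$

**Proof:** By symmetry, let $s\ge0$. If $s\le\pi/2$, then $|e^{\mathrm its}-1|\ge2s/\pi$ for all $t\in[1,2]$, and (2) holds for any choice of the $t_j$.

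Now draw the $t_j$ independently and uniformly from $[1,2]$, and let $C(s)=\frac1M\sum_j\cos(t_js)$. For $s\ge\pi/2$,
$$\mathbb E\,C(s)\le\frac{|\sin(s/2)|}{s/2}\le0.91.$$
Hoeffding's inequality gives $\mathbb P(C(s)>0.93)\le e^{-M/5000}$. Take a $0.01$-net of $[\pi/2,S]$ with at most $100S$ points. If $M>5000\ln(100S)$, some choice of the $t_j$ has $C\le0.93$ on the net. Since $C$ is $2$-Lipschitz, $C\le0.95$ on the whole interval. The left side of (2) equals $2-2C(s)$, which is then at least $1/10$. ■

The next lemma provides the embedding. It will be essential that (c) is an exact identity.

**Lemma 2.2:** *Let $\mu=1/32$. There is $\Lambda\ge1$, depending only on $p$, with the following property. For all integers $k\ge1$ and all $\tau\in(0,1/2]$, there exist $N\le Kk^{p+3}\log(k/\tau)$ and a $C^\infty$ map $\Phi:\mathbb R^k\to\mathbb R^N$ such that, for all $y,y'\in\mathbb R^k$:*

(a) $\|D^j\Phi(y)\|\le\Lambda$ *for* $j=1,\dots,p+2$;

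(b) $\|\Phi(y)-\Phi(y')\|\ge\mu\min\{1,\|y-y'\|\}$;

(c) $\|\Phi(y)\|^2=\dfrac{2\|y\|^2}{1+\|y\|^2}+\tau^2\|y\|^2$.

**Proof:** By [2], there is a multiset $\Omega\subset\{-1,1\}^k$ of size at most $Kk^{p+2}$ such that the coordinates of a uniformly chosen $\omega\in\Omega$ are unbiased and $(2p+4)$-wise independent. The moments of $\langle\omega,v\rangle$ up to order $2p+4$ are therefore those of a sum with independent signs, and so
$$\mathbb E\langle\omega,v\rangle^2=\|v\|^2,\qquad \mathbb E\langle\omega,v\rangle^{2j}\le(2j-1)!!\,\|v\|^{2j}\quad(j\le p+2). \tag{3}$$
Apply Lemma 2.1 with $S=\sqrt k/\tau$. Identifying $\mathbb C$ with $\mathbb R^2$, define
$$\varphi(y)=\frac1{\sqrt{M|\Omega|}}\left(e^{\mathrm it_j\langle\omega,y\rangle}\right)_{j\le M,\ \omega\in\Omega}.$$
Then $\|\varphi(y)\|=1$. By (3) and Hölder's inequality, $\|D^j\varphi(y)\|^2\le4^j(2j-1)!!$ for $1\le j\le p+2$.

Let $v=y-y'$ satisfy $\|v\|\le1/\tau$, so that $|\langle\omega,v\rangle|\le S$. By (3) and the Paley–Zygmund inequality, $\langle\omega,v\rangle^2\ge\|v\|^2/2$ with probability at least $1/12$. Thus (2) gives
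$$\|\varphi(y)-\varphi(y')\|^2\ge\tfrac1{10}\,\mathbb E\min\{1,\langle\omega,v\rangle^2\}\ge\tfrac1{240}\min\{1,\|v\|^2\}. \tag{4}$$

Set $a(y)=\nabla\ell(y)=y/\ell(y)$ and
$$\Phi(y)=\big(a(y),\ a(y)\otimes\varphi(y),\ \tau y\big).$$
The dimension is $N=2k+2kM|\Omega|$. Statement (c) is immediate, and (a) follows from the product rule.

It remains to prove (b). If $\|v\|>1/\tau$, the last block of $\Phi$ suffices. If $y$ and $y'$ lie in the unit ball, the first block suffices, because $\nabla^2\ell\succeq2^{-3/2}I$ there. Otherwise we may assume $\|y\|\ge1$, so that $\|a(y)\|\ge2^{-1/2}$. The identity
$$a(y)\otimes(\varphi(y)-\varphi(y'))=\big[a(y)\otimes\varphi(y)-a(y')\otimes\varphi(y')\big]-(a(y)-a(y'))\otimes\varphi(y')$$
then gives $\|\varphi(y)-\varphi(y')\|\le2\|\Phi(y)-\Phi(y')\|$, and (b) follows from (4). ■

Notice that $\Phi(0)=0$. Define
$$r=\frac{\mu^3}{18\Lambda^2},\qquad d(z)=\inf_{y}\|z-\Phi(y)\|,\qquad \mathcal U=\{z\in\mathbb R^N: d(z)<3r\}.$$
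The width of the tube $\mathcal U$ depends on neither $k$ nor $\tau$.

**Lemma 2.3:** *For each $z\in\mathcal U$, the function $\|z-\Phi(\cdot)\|$ has a unique minimizer $P(z)$. The map $P:\mathcal U\to\mathbb R^k$ is $C^\infty$, and $\|D^jP\|\le K$ for $j=1,\dots,p+1$. Moreover, with $y=P(z)$, $\nu=z-\Phi(y)$ and $J=D\Phi(y)$,*
$$J^T\nu=0,\qquad DP(z)\nu=0,\qquad\nabla(d^2)(z)=2\nu, \tag{5}$$
$$\|DP(z)\|\le2\Lambda/\mu^2,\qquad\|DP(z)J-I\|\le1/2. \tag{6}$$

**Proof:** A minimizer exists because $\|\Phi(y)\|\ge\tau\|y\|$. The Hessian of $\frac12\|z-\Phi(\cdot)\|^2$ at any point $y$ is
$$H=D\Phi(y)^TD\Phi(y)-W,\qquad W[v,v]=\langle z-\Phi(y),D^2\Phi(y)[v,v]\rangle.$$
By Lemma 2.2, the first term is at least $\mu^2I$, and $\|W\|\le\Lambda\|z-\Phi(y)\|$.

Let $y$ and $y'$ be minimizers. Then $\|\Phi(y)-\Phi(y')\|<6r<\mu$, so $\|y-y'\|<6r/\mu$. On the segment joining them,
$$\|z-\Phi\|\le3r+6\Lambda r/\mu\le9\Lambda r/\mu,$$
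and hence $H\succeq\frac{\mu^2}2I$. Strict convexity on this segment gives $y=y'$.

Minimizers are unique and locally bounded, so $P$ is continuous. The optimality condition is $J^T\nu=0$. By the Implicit Function Theorem, $P$ is $C^\infty$ and
$$DP(z)=H^{-1}J^T,\qquad\|H^{-1}\|\le2/\mu^2. \tag{7}$$
This gives (5) and the first bound in (6). The second holds because $DP(z)J=I+H^{-1}W$ and $\|H^{-1}W\|\le6\Lambda r/\mu^2\le1/2$.

Finally, differentiate (7) repeatedly, using $D(H^{-1})=-H^{-1}(DH)H^{-1}$. Then $D^jP$ is a sum of compositions of $H^{-1}$, $\nu$, derivatives of $\Phi$ of orders $1,\dots,j+1$, and derivatives of $P$ of orders $1,\dots,j-1$. The number of terms depends only on $j$. Induction gives $\|D^jP\|\le K$ for $j\le p+1$. ■

## 3. Folding construction and analysis of its critical points

Fix functions $\chi,\psi\in C^\infty(\mathbb R)$ such that

- $\chi=1$ on $(-\infty,2]$, $\chi=0$ on $[5,\infty)$ and $-\frac12\le\chi'\le0$;
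- $\psi(t)=t-\frac{11}2$ for $t\le5$, $\psi=0$ on $[6,\infty)$ and $\psi'\ge0$.

> **Construction 1. Folding**
>
> **Step 0.** Take $\tau\in(0,1/2]$ and $g\in C^p(\mathbb R^k)$ such that $|g|_p<\infty$, $\sup|g|\le1$, and $g(y)=0$ whenever $\tau\ell(y)\ge1$. Set $G=g+\tau\ell$.
>
> **Step 1.** With $\Phi$, $d$ and $P$ from Section 2, define
> $$w(z)=\frac{d(z)^2}{r^2}+\tau\ell(P(z)),\qquad z\in\mathcal U.$$
>
> **Step 2.** Set $F(z)=\frac12\|z\|^2$ for $z\notin\mathcal U$. For $z\in\mathcal U$, set
> $$F(z)=\big(1-\chi(w(z))\big)\frac{\|z\|^2}2+\psi(w(z))+\chi(w(z))\,g(P(z)). \tag{8}$$

**Remark 3.1:** Formula (8) reduces to $\frac12\|z\|^2$ when $d(z)>\sqrt6\,r$, so $F$ is as smooth as $g$. The objects $\mathcal U$, $P$ and $w$ do not depend on $g$. Therefore the value and the derivatives of $F$ up to a given order at $z$ can be computed from those of $g$, up to the same order, at the single point $P(z)$.

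Let $\mathcal F_p^N(B)$ be the class of functions $F\in C^p(\mathbb R^N)$ such that
$$\left|F-\tfrac12\|\cdot\|^2\right|_p\le B,\qquad F(z)=\tfrac12\|z\|^2\ \text{ for }\|z\|\ge7, \tag{9}$$
$$F(0)\le-4,\qquad-\tfrac{13}2\le F(z)\le\tfrac12\|z\|^2+1\ \text{ for all }z. \tag{10}$$
For these functions, $F(0)-\inf F\le5/2$, and the level set $\{F\le F(0)\}$ lies in the ball of radius $7$.

**Theorem 3.1:** *Let $F$ be generated by Construction 1, and let $\kappa=r^3/(56\Lambda^2)$. Then:*

(a) $F\in\mathcal F_p^N\big(K(1+|g|_p)\big)$.

(b) *If $\|\nabla F(z)\|<\kappa\tau$, then $z\in\mathcal U$, and $y=P(z)$ satisfies*
$$\|\nabla G(y)\|<\tau/2\quad\text{and}\quad G(y)-G(0)\le F(z)-F(0).$$

**Proof:** For $z\in\mathcal U$ we use the notation $y,\nu,J$ of Lemma 2.3, and write $d=\|\nu\|$ and $w=w(z)$.

(a) If $w\le6$, then $\tau\|y\|\le6$, and Lemma 2.2(c) gives
$$\|z\|\le\sqrt{38}+3r<7. \tag{11}$$
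At all other points $F(z)=\frac12\|z\|^2$. By Lemma 2.3, the derivatives of $P$ and $w$ of orders $1,\dots,p+1$ are bounded by $K$. By (11) and the chain rule, $F-\frac12\|\cdot\|^2$ and its first $p$ derivatives are thus bounded and locally Lipschitz with constant $K(1+|g|_p)$. A uniform local Lipschitz bound on $\mathbb R^N$ is a global one, so (9) holds. The bounds (10) follow from $-\frac{11}2\le\psi(w)\le0$, $|g|\le1$ and
$$F(0)=g(0)+\tau-\tfrac{11}2=G(0)-\tfrac{11}2. \tag{12}$$

(b) If $z\notin\mathcal U$, then $\|\nabla F(z)\|=\|z\|\ge d(z)\ge3r\geq\kappa\tau$, because $\Phi(0)=0$. So let $z\in\mathcal U$. Differentiating (8) gives
$$\nabla F(z)=(1-\chi(w))z+\beta\nabla w+\chi(w)DP(z)^T\nabla g(y), \tag{13}$$
where
$$\beta=\psi'(w)-\chi'(w)\left(\tfrac12\|z\|^2-g(y)\right),\qquad\nabla w=\frac{2\nu}{r^2}+\tau DP(z)^T\nabla\ell(y).$$
We have $\beta\ge1/2$ if $w\le5$, and $\beta\ge0$ in all cases. By (5) and (6),
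$$\langle\nabla w,\nu\rangle=2d^2/r^2,\qquad\|\nabla w\|\le6/r+\Lambda/\mu^2\le7/r. \tag{14}$$
We first show that $\|\nabla F(z)\|\ge\kappa\tau$ whenever $w\ge2$. For such points,
$$d\ge r\quad\text{or}\quad\tau\ell(y)>1. \tag{15}$$

*Case 1: $w\le5$ and $d\ge r$.* The last term of (13) is orthogonal to $\nu$, by (5). Hence (11) and (14) give
$$\|\nabla F(z)\|\ge\langle\nabla F(z),\nu/d\rangle\ge-7+2\beta d/r^2\ge-7+1/r\ge1.$$

In the remaining cases we assume that Case 1 does not apply. Then $w>5$ or $\tau\ell(y)>1$, and so the last term of (13) vanishes.

*Case 2: $\beta\le r^2/14$.* Then $w>5$ and $\chi(w)=0$. We claim that $\|z\|\ge r$. If $d\ge r$, this follows from $\|z\|\ge d$. Otherwise (15) gives $\|y\|>1$, so $\|\Phi(y)\|\ge1$ and $\|z\|\ge1-r\ge r$. Therefore
$$\|\nabla F(z)\|\ge r-7\beta/r\ge r/2.$$

*Case 3: $\beta>r^2/14$ and $\|y\|\le r/\Lambda$.* Here $\tau\ell(y)\le1$, so $d\ge r\ge\|\Phi(y)\|$. Thus $\langle z,\nu\rangle=d^2+\langle\Phi(y),\nu\rangle\ge0$, and
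$$\|\nabla F(z)\|\ge\langle\nabla F(z),\nu/d\rangle\ge2\beta d/r^2\ge r/7.$$

*Case 4: $\beta>r^2/14$ and $\|y\|>r/\Lambda$.* Let $e=y/\|y\|$. By (5) and Lemma 2.2(c),
$$\langle z,Je\rangle=\langle\Phi(y),Je\rangle=\frac{d}{dt}\,\tfrac12\|\Phi(y+te)\|^2\Big|_{t=0}\ge0.$$
By (5) and (6),
$$\langle\nabla w,Je\rangle=\tau\frac{\|y\|}{\ell(y)}\langle e,DP(z)Je\rangle\ge\frac{\tau\|y\|}{2\ell(y)}\ge\frac{\tau r}{4\Lambda}.$$
Since $\|Je\|\le\Lambda$, it follows that $\|\nabla F(z)\|\ge\beta\tau r/(4\Lambda^2)\ge\kappa\tau$.

In each case $\|\nabla F(z)\|\ge\kappa\tau$. Hence $\|\nabla F(z)\|<\kappa\tau$ implies $w<2$. Near such a point,
$$F=d^2/r^2+G\circ P-\tfrac{11}2.$$
Together with (12), this gives $G(y)-G(0)\le F(z)-F(0)$. It also gives $J^T\nabla F(z)=(DP(z)J)^T\nabla G(y)$. By (6),
$$\|\nabla G(y)\|\le2\Lambda\|\nabla F(z)\|<2\Lambda\kappa\tau\le\tau/2.\qquad■$$

## 4. Worst-case evaluation complexity analysis

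### 4.1. *Functions that are quadratic outside a fixed ball*

We apply Theorem 3.1 to a randomly rotated chain function.

**Theorem 4.1:** *There are $B_0,\kappa_0>0$, depending only on $p$, with the following property. For every integer $T\ge1$ there is a dimension $N_T$, bounded by a polynomial in $T$, such that for every method some $C^\infty$ function $F\in\mathcal F_p^{N_T}(B_0)$ satisfies*
$$\mathbb P\left(\min_{1\le i\le T}\|\nabla F(z_i)\|>\kappa_0T^{-p/(p+1)}\right)\ge\frac34.$$
*Here $z_1,z_2,\dots$ are the points generated by the method on $F$.*

**Proof:** Let $h=h_T$ and $K_0\ge1$ be as in Lemma A.1. Set
$$s=T^{-1/(p+1)},\qquad\gamma=\frac1{20K_0},\qquad\tau=\frac{\gamma s^p}2\le\frac1{40},\qquad k=T+\left\lceil\frac{16T^2}{\tau^2s^2}\right\rceil.$$
For a matrix $U=[u_1,\dots,u_T]\in\mathbb R^{k\times T}$ with orthonormal columns, let
$$g_0(y)=\gamma s^{p+1}h(U^Ty/s).$$
Since $Ts^{p+1}=1$ and $s\le1$, Lemma A.1(a) gives
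$$|g_0|_p\le\tfrac1{20},\qquad|\langle\nabla g_0(y),y\rangle|\le\tfrac1{20}. \tag{16}$$
Fix $\zeta\in C^\infty(\mathbb R)$ with $\zeta=1$ on $(-\infty,\frac12]$, $\zeta=0$ on $[1,\infty)$ and $-3\le\zeta'\le0$. Apply Construction 1 to $g=\zeta(\tau\ell)\,g_0$. As $|g|_p\le K$, the result $F$ belongs to $\mathcal F_p^{N_T}(B_0)$ for some $B_0$ depending only on $p$. Its dimension $N_T$ is polynomially bounded, because $k=\mathcal O(T^4)$ and $1/\tau=\mathcal O(T)$.

We next locate the approximate critical points. If $\tau\ell(y)\ge1/2$, then $\ell(y)\ge20$, and (16) gives
$$
\begin{aligned}
\langle\nabla G(y),y\rangle&=\big(1+\zeta'(\tau\ell(y))g_0(y)\big)\frac{\tau\|y\|^2}{\ell(y)}+\zeta(\tau\ell(y))\langle\nabla g_0(y),y\rangle\\
&\ge\frac{17}{20}\cdot\frac{399}{400}\,\tau\ell(y)-\frac{\tau\ell(y)}{10}\ \ge\ \frac\tau2\|y\|.
\end{aligned}
$$
If $\tau\ell(y)<1/2$ and $|\langle u_T,y\rangle|<s$, then Lemma A.1(b) gives $\|\nabla G(y)\|\ge\gamma s^p-\tau=\tau$. By Theorem 3.1(b), therefore,
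$$\|\nabla F(z)\|<\kappa\tau\ \Longrightarrow\ z\in\mathcal U,\quad\|P(z)\|\le1/\tau,\quad|\langle u_T,P(z)\rangle|\ge s. \tag{17}$$

Now draw $U$ uniformly, independently of the seed. Let $F_i$ be defined like $F$, with the partial sum $h_i$ in place of $h$. It depends on $U$ only through $u_1,\dots,u_i$. Consider an auxiliary run in which the $i$th point $\tilde z_i$ is answered with the value and derivatives of $F_i$. Put $y_i=P(\tilde z_i)$ if $\tilde z_i\in\mathcal U$ and $\|P(\tilde z_i)\|\le1/\tau$, and $y_i=0$ otherwise.

The vector $y_i$ is determined by the seed and $u_1,\dots,u_{i-1}$. Given these, each $u_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension $k-i+1$. By Markov's inequality,
$$\mathbb P\left(|\langle u_j,y_i\rangle|\ge s/2\right)\le\frac4{\tau^2s^2(k-T)}\le\frac1{4T^2}.$$
Thus, with probability at least $3/4$,
$$|\langle u_j,y_i\rangle|<s/2\quad\text{for all }1\le i\le j\le T. \tag{18}$$

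Suppose that (18) holds. Then $F=F_i$ near $\tilde z_i$ for every $i\le T$. Indeed, if $\tilde z_i\notin\mathcal U$ or $\|P(\tilde z_i)\|>1/\tau$, neither function involves the chain near that point. In the other case the claim is Lemma A.1(c). By induction, $z_i=\tilde z_i$ for all $i\le T$. Now (17) and (18) give
$$\|\nabla F(z_i)\|\ge\kappa\tau=\tfrac12\kappa\gamma\,T^{-p/(p+1)},\qquad i=1,\dots,T.$$
By averaging, this holds for some fixed $U$ with probability at least $3/4$ over the seed. Take $\kappa_0=\kappa\gamma/4$. ■

### 4.2. *Linear equality constraints*

For $\Delta,L,R,\epsilon>0$, define
$$\mathcal E=\min\{\Delta,LR^{p+1}\}\,L^{1/p}\epsilon^{-(p+1)/p}.$$
The upper bound below uses the following result of [3], in the form given in [5, Eq. (8)]. If $D^pQ$ is $L$-Lipschitz, the $p$-order regularization method started at $\tilde x$ is monotone and reaches $\|\nabla Q\|\le\epsilon$ within $K\big(1+(Q(\tilde x)-\inf Q)L^{1/p}\epsilon^{-(p+1)/p}\big)$ evaluations.

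**Theorem 4.2:** *Let $p\ge2$. There is $\kappa_1>0$, depending only on $p$, such that the following statements are true.*

(a) *Let $T=\lfloor\kappa_1\mathcal E\rfloor\ge1$, and let $A,b,x_0$ satisfy* A1 *and $\dim\ker A\ge N_T$. For every method there is a $C^\infty$ function $f$ satisfying* A2–A4 *such that, with probability at least $3/4$, none of the first $T$ points is an $\epsilon$-approximate KKT point of* (1).

(b) *Under* A1–A4*, in any dimension, one suitably initialized quadratic penalty subproblem yields an $\epsilon$-approximate KKT point of* (1) *within $K(1+\mathcal E)$ evaluations of $f$ and its first $p$ derivatives.*

**Proof:** (a) Let $\rho=\min\{R/8,(\Delta/L)^{1/(p+1)}\}$ and $B_1=B_0+3$. Choose orthonormal coordinates in which $x-x_0=\rho(z,z')$ and the $N_T$ coordinate directions of $z$ lie in $\ker A$. For $F\in\mathcal F_p^{N_T}(B_0)$, define
$$f(x)=\frac{L\rho^{p+1}}{B_1}\left[F(z)+\tfrac12\|z'\|^2\right]. \tag{19}$$
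By (9), $f$ is coercive and satisfies A3. By (10), its initial gap is at most $\frac52L\rho^{p+1}/B_1\le\Delta$, so A2 holds. If $f(x)\le f(x_0)$, then $\|z\|<7$ and $\|z'\|^2\le5$. Hence $\|x-x_0\|<8\rho\le R$, which is A4.

For every $\lambda$, the vector $A^T\lambda$ is orthogonal to $\ker A$. Therefore
$$\|\nabla f(x)-A^T\lambda\|\ge\frac{L\rho^p}{B_1}\|\nabla F(z)\|.$$
A method applied to (19) induces a method applied to $F$. For the function given by Theorem 4.1, with probability at least $3/4$ the right side exceeds $\epsilon$ at the first $T$ points, provided that
$$T\le\left(\frac{\kappa_0L\rho^p}{B_1\epsilon}\right)^{(p+1)/p}.$$
Since $L\rho^{p+1}\ge8^{-(p+1)}\min\{\Delta,LR^{p+1}\}$, we can take $\kappa_1=8^{-(p+1)}(\kappa_0/B_1)^{(p+1)/p}$.

(b) We combine the argument of [8] with a warm start from the Taylor model (cf. [5, Section 6]). Let
$$Q(x)=f(x)+\tfrac\sigma2\|Ax-b\|^2,\qquad\sigma=\max\{1,2\Delta\epsilon^{-2}\}.$$
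By A1 and A4, the minimizers of $Q$ lie in the ball $\|x-x_0\|\le R$. Replacing $f$ by its Taylor polynomial of degree $p$ at $x_0$ changes $Q$ on this ball by at most $LR^{p+1}/(p+1)!$. Let $\hat x$ minimize the resulting polynomial over the ball. Finding $\hat x$ needs no further evaluations, and $Q(\hat x)-\min Q\le LR^{p+1}$.

Let $\tilde x$ be whichever of $x_0$ and $\hat x$ has the smaller value of $Q$. Then
$$Q(\tilde x)-\min Q\le\min\{\Delta,LR^{p+1}\}.$$
As $p\ge2$, $D^pQ$ is $L$-Lipschitz. Hence $K(1+\mathcal E)$ evaluations give a point $x$ with $\|\nabla Q(x)\|\le\epsilon$ and $Q(x)\le f(x_0)$. The latter inequality implies $\|Ax-b\|^2\le2\Delta/\sigma\le\epsilon^2$. So $x$ is an $\epsilon$-approximate KKT point with $\lambda=-\sigma(Ax-b)$. ■

**Remark 4.1:** The constant $D_0$ of [8] is the radius, about $x_0$, of the level set at height $f(x_0)+\alpha(f(x_0)-f_{low})$, where $\alpha>1$ and we take $f_{low}=\inf f$. On that set the bracket in (19) is at most $\frac52\alpha-4$. By (9) and (10), $\|z\|^2+\|z'\|^2\le54+5\alpha\le64\alpha$. Hence $D_0\le\sqrt\alpha\,R$, and the exponent of [8, Theorem 4.6] is also optimal when $D_0$ is fixed.

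**Remark 4.2:** The dimension in Theorem 4.2(a) must grow, by the grid argument of Vavasis [17]. Let $\Delta=L=R=1$ and $k=\dim\ker A$. For $\delta\in(0,1]$, cover the feasible part of the unit ball about $x_0$ with $(3/\delta)^k$ balls of radius $\delta$. The Taylor models at their centres give a feasible point within $\delta^{p+1}$ of the optimal value. Continuing from there on the feasible affine set, the total cost is
$$(3/\delta)^k+K\left(1+\delta^{p+1}\epsilon^{-(p+1)/p}\right).$$
For fixed $k$, balancing the two terms gives the exponent $\frac{p+1}p\cdot\frac k{k+p+1}$. If $k=o(\log(1/\epsilon))$, letting $\delta\to0$ slowly gives $o(\epsilon^{-(p+1)/p})$.

### 4.3. *The unit sphere and the unit ball*

On a sphere the maximizers are also KKT points, so they must be hidden too. We place one copy of the hard function at each pole.

**Theorem 4.3:** *Let $p\ge1$, and consider the minimization of $f$ subject either to $\|x\|^2-1=0$ or to $1-\|x\|^2\ge0$. There are $B_2,\kappa_2,\epsilon_0>0$, depending only on $p$, such that the following holds for $\epsilon\in(0,\epsilon_0)$, in a dimension polynomial in $1/\epsilon$. For every method there is a $C^\infty$ function $f$ with $|f-\frac12\|\cdot\|^2|_p\le B_2$ such that, with probability at least $3/4$, none of the first $\lfloor\kappa_2\epsilon^{-(p+1)/p}\rfloor$ points is an $\epsilon$-approximate KKT point.*

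**Proof:** For $F\in\mathcal F_p^N(B_0)$, let $\tilde F(z)=F(14z)/196$. Then $\tilde F(z)=\frac12\|z\|^2$ for $\|z\|\ge1/2$.

For the ball, take $f=\tilde F$. If $\|x\|\ge1$ and $\lambda\ge0$, then $\|\nabla f(x)+2\lambda x\|\ge1$. Thus, for $\epsilon<1$, an $\epsilon$-approximate KKT point has $\|x\|<1$, $\lambda=0$ and $\|\nabla F(14x)\|\le14\epsilon$. Theorem 4.1 gives the claim.

For the sphere, write $x=(z,t)\in\mathbb R^N\times\mathbb R$. By (10), $0.73\le1-2\tilde F(z)\le1.07$ for $\|z\|\le1/2$. Define
$$\eta(z)=\sqrt{\frac{1-2\tilde F(z)}{1-\|z\|^2}}\quad\text{if }\|z\|<1,\qquad\eta(z)=1\quad\text{otherwise}.$$
This function equals $1$ for $\|z\|\ge1/2$, is as smooth as $F$, and satisfies $|\eta|_p\le K$. Fix a compactly supported $\vartheta\in C^\infty(\mathbb R)$ with $\vartheta(t)=t$ on $[-1,1]$, and set
$$f(x)=\tfrac12\|x\|^2+\vartheta(t)\eta(z).$$
Then $|f-\frac12\|\cdot\|^2|_p\le B_2$ for a suitable $B_2$.

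For a unit vector $x$, let $\Gamma(x)$ be the norm of the component of $\nabla f(x)$ orthogonal to $x$. If $\|z\|\ge1/2$, then $\Gamma(x)=\|z\|\ge1/2$. For $\|z\|<1/2$, use the charts $z\mapsto(z,\pm\sqrt{1-\|z\|^2})$, whose derivatives have norm at most $2/\sqrt3$. In these charts $f=\frac12\pm(1-2\tilde F(z))^{1/2}$, and so
$$\Gamma(x)\ge\frac{\sqrt3}2\cdot\frac{\|\nabla F(14z)\|}{14\sqrt{1.07}}\ge\frac{\|\nabla F(14z)\|}{20}.$$

Let $x=(z,t)$ be an $\epsilon$-approximate KKT point, and let $\hat x=x/\|x\|$. Then $\|\hat x-x\|\le\epsilon$. Since $\nabla f$ is $(1+B_2)$-Lipschitz, $\Gamma(\hat x)\le(2+B_2)\epsilon$. For $\epsilon<1/(4+2B_2)$ it follows that
$$\big\|\nabla F(14z/\|x\|)\big\|\le20(2+B_2)\epsilon.$$
A method applied to $f$ induces a method applied to $F$ which, for each point $x_i=(z_i,t_i)$, evaluates $F$ at $14z_i$ and, if $x_i\ne0$, at $14z_i/\|x_i\|$. Apply Theorem 4.1 with $2T$ in place of $T$. It excludes success within $T$ points, with probability at least $3/4$, whenever $\kappa_0(2T)^{-p/(p+1)}\ge20(2+B_2)\epsilon$. ■

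For $p=2$, this shows that the $\mathcal O(\epsilon^{-3/2})$ rate of Riemannian cubic regularization [1] is the best dimension-free rate on unit spheres.

### 4.4. *Inner solvers of lower order*

The inner solvers of [8] must return a point whose value does not exceed the starting value. For such solvers, Construction 1 transfers lower bounds without any knowledge of the hard instances behind them. An *evaluation of order $j$* returns the value and the derivatives up to order $j$.

**Theorem 4.4:** *Let $1\le j\le p$ and $L>0$. There is $B$, depending only on $p$ and $L$, such that for all $k\ge1$ and $\epsilon\in(0,1]$ the following holds for some $N\le Kk^{p+3}\log(2k/\epsilon)$.*

*Suppose that a method uses at most $T$ evaluations of order $j$ and, for every $F\in\mathcal F_p^N(B)$, returns with probability at least $q$ a point $z$ with*
$$\|\nabla F(z)\|\le\kappa\epsilon/24\quad\text{and}\quad F(z)\le F(0). \tag{20}$$
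*Then another method uses at most $T+1$ evaluations of order $j$ and returns, with probability at least $q$, a point $y$ with $\|\nabla f(y)\|\le\epsilon$. It does so for every $f\in C^p(\mathbb R^k)$ such that $Df,\dots,D^pf$ are $L$-Lipschitz and $f(0)-\inf f\le1$.*

**Proof:** Let $\tau=\epsilon/12$ and $u=(f-f(0))/8$, so that $u\ge-1/8$. Fix a nondecreasing $\theta\in C^\infty(\mathbb R)$ such that $\theta\le1$, $\theta(t)=t$ for $t\le1/2$, and $\theta$ is constant on $[1,\infty)$. With $\zeta$ as in the proof of Theorem 4.1, apply Construction 1 to
$$g=\zeta(\tau\ell)\,\theta(u).$$
Where $u>1$, the function $\theta(u)$ is locally constant. Where $u<2$, we have $\|\nabla f\|^2\le2L(f-\inf f)\le34L$. Hence $|g|_p$ is bounded in terms of $p$ and $L$, and $F\in\mathcal F_p^N(B)$ by Theorem 3.1(a). Once $f(0)$ is known, each evaluation of $F$ costs at most one evaluation of $f$ of the same order.

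Let $z$ satisfy (20), and return $y=P(z)$. By Theorem 3.1(b),
$$\|\nabla G(y)\|<\tau/2\quad\text{and}\quad G(y)\le G(0)=\tau.$$
Since $g\ge-1/8$, we get $\tau\ell(y)\le\tau+1/8<1/2$, and so $\zeta(\tau\ell)=1$ near $y$. Then $\theta(u(y))\le\tau-\tau\ell(y)\le0$, and so $\theta(u)=u$ near $y$. Consequently $\nabla G(y)=\frac18\nabla f(y)+\tau\nabla\ell(y)$, which gives $\|\nabla f(y)\|\le8(\tau/2+\tau)=\epsilon$. ■

Zhou [20] proved that deterministic first-order methods need $\Omega(\epsilon^{-7/4})$ evaluations, in the worst case over all dimensions, to reach $\|\nabla f\|\le\epsilon$ when the initial gap and the Lipschitz constants of the gradient and the Hessian are fixed. Theorem 4.4 with $j=1$ and $p=2$ therefore has the following consequence.

**Corollary 4.5:** *There is an absolute constant $B$ such that any deterministic first-order method which returns a point with $\|\nabla F(z)\|\le\epsilon$ and $F(z)\le F(0)$, for all $N$ and all $F\in\mathcal F_2^N(B)$, needs $\Omega(\epsilon^{-7/4})$ evaluations in the worst case.*

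## 5. Conclusion

A bound on the radius of the level sets does not improve the dimension-free exponent $(p+1)/p$ for nonconvex problems with linear equality constraints and $p\ge2$. Its only effect is to replace the initial gap $\Delta$ by $\min\{\Delta,LR^{p+1}\}$. The quadratic penalty method of [8] thus has the optimal dependence on $\epsilon$ on this class. The same order of lower bound holds on unit spheres and unit balls of high dimension.

This paper does not determine the smallest dimension in which the lower bound holds. That dimension is at least of order $\log(1/\epsilon)$ by Remark 4.2, and at most polynomial in $1/\epsilon$ by Theorem 4.2.

## Appendix 1. The chain function

The following function is the chain of [5], with scalar components whose derivatives have compact support. Fix nonnegative, nondecreasing functions $\Psi,\Xi\in C^\infty(\mathbb R)$ such that $\Psi'$ and $\Xi'$ have compact support and
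$$\Psi=0\text{ on }(-\infty,\tfrac12],\qquad\Psi=1\text{ on }[1,\infty),\qquad\Xi'=1\text{ on }[-1,1].$$
For $v\in\mathbb R^T$, put $v_0=1$ and define
$$h_i(v)=\sum_{j=1}^i\big[\Psi(-v_{j-1})\Xi(-v_j)-\Psi(v_{j-1})\Xi(v_j)\big],\qquad i=1,\dots,T.$$

**Lemma A.1:** *There is $K_0\ge1$, depending only on $p$, such that $h=h_T$ has the following properties at every $v\in\mathbb R^T$.*

(a) *$|h(v)|\le K_0T$, $|\langle\nabla h(v),v\rangle|\le K_0T$, $\|\nabla h(v)\|\le K_0\sqrt T$, and $\|D^mh(v)\|\le K_0$ for $m=2,\dots,p+1$.*

(b) *If $|v_T|<1$, then $\|\nabla h(v)\|\ge1$.*

(c) *If $|v_j|<1/2$ for all $j\ge i$, then $h=h_i$ near $v$.*

**Proof:** We have
$$\partial_jh(v)=-\Psi(-v_{j-1})\Xi'(-v_j)-\Psi(v_{j-1})\Xi'(v_j)-\Psi'(-v_j)\Xi(-v_{j+1})-\Psi'(v_j)\Xi(v_{j+1}), \tag{A1}$$
where the last two terms are absent for $j=T$.

(a) The functions $\Psi$ and $\Xi$ and all their derivatives are bounded. Moreover, (A1) vanishes when $|v_j|$ exceeds a fixed constant. This gives the first three bounds. Each summand of $h$ involves at most two consecutive coordinates. Thus, for a unit vector $\xi$, with $\xi_0=0$, and for $2\le m\le p+1$,
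$$|D^mh(v)[\xi,\dots,\xi]|\le K\sum_{j=1}^T(\xi_{j-1}^2+\xi_j^2)^{m/2}\le2K.$$
The last bound follows by polarization.

(b) Let $j\ge1$ be the first index with $|v_j|<1$. Then $|v_{j-1}|\ge1$, so one of the first two terms of (A1) equals $-1$. All four terms are nonpositive, and hence $\partial_jh(v)\le-1$.

(c) For $j>i$, both $\Psi(v_{j-1})$ and $\Psi(-v_{j-1})$ vanish near $v$, and so does the $j$th summand. ■
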